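\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\gy}{g_{\by}}
\newcommand{\xmap}{\hat{\bx}_{MAP}}
\newcommand{\Prob}{\mathrm{P}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Maximum-a-posteriori credible regions\\ by a single dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In convex inverse problems, a theorem of Pereyra encloses the highest-posterior-density credible region in an explicit set that can be computed from the maximum-a-posteriori estimate. The original proof depends on a deep concentration inequality for log-concave random vectors and on an entropy bound. This paper proves the theorem in a few lines, from the definition of convexity and the inequality $1+s+s^2/2<e^s$ for $s>0$. The argument is that, outside the set, the posterior density is at most $\alpha$ times the density of a slightly dilated posterior, so the mass left there is at most $\alpha$. It covers every confidence level and gives a smaller set than the original theorem, with sharp coefficients. The underlying tail inequality is known, as is the use of dilations to obtain cruder bounds; the contribution is a direct proof at full strength.
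\end{abstract}

\section{Introduction}
\label{sec:intro}

Images recovered from noisy or incomplete measurements are uncertain, and their scientific use requires some statement of how uncertain they are. In the Bayesian framework this statement often takes the form of a credible region. Exact credible regions are defined by integrals in very high dimension and are costly to compute. By contrast, when the model is convex, the maximum-a-posteriori (MAP) estimate can usually be obtained quickly by optimisation.

Pereyra \cite[Theorem 3.1]{Pereyra} showed that for log-concave posteriors the MAP estimate is enough to construct a conservative credible region, and this result has since been applied, for instance, in radio interferometry \cite{Cai}. His proof first locates the negative log-posterior near its mean, by a concentration inequality of Bobkov and Madiman \cite{BMconc}, and then compares the mean with the minimum \cite{BMent}. Fradelizi, Madiman and Wang \cite{FMW} give a simpler and sharper treatment of these two steps, based on Pr\'ekopa's theorem. There is also a very short dilation argument, recorded by Giannopoulos and Tziotziou \cite[Remark 2.3]{GT}, whose conclusion is too weak to yield the theorem.

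This paper shows that one dilation of the posterior, by a factor matched to the confidence level, proves the whole theorem through a pointwise comparison of two densities. The proof calls on no auxiliary result about log-concave distributions, and it involves no mean, variance or moment generating function.

Section \ref{sec:setting} fixes the notation. Section \ref{sec:main} proves the theorem, examines the accuracy of the resulting region, and relates the argument to earlier ones. Section \ref{sec:numbers} evaluates the thresholds for two image sizes, and Section \ref{sec:conclusion} concludes.

\section{Bayesian credible regions}
\label{sec:setting}

Consider an unknown $\bx\in\mathbb{R}^n$, data $\by$, and a posterior probability density
\begin{equation}\label{posterior}
p(\bx|\by)=\exp\{-\gy(\bx)\}/Z_{\by},
\end{equation}
where $\gy:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is convex and $0<Z_{\by}<\infty$. No smoothness is assumed, and the value $+\infty$ allows for constraints. As in \cite{Pereyra}, $\xmap$ denotes a minimiser of $\gy$.

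For $\alpha\in(0,1)$, the highest-posterior-density (HPD) region of level $1-\alpha$ is
$$
C^*_\alpha=\{\bx:\gy(\bx)\le\gamma_\alpha\},
\qquad\text{where}\qquad
\Prob[\gy(\bx)>\gamma_\alpha\,|\,\by]=\alpha .
$$
If this equation has no solution, as for a uniform posterior, we let $\gamma_\alpha$ be the least threshold for which the probability is at most $\alpha$. In either case, any $\gamma$ with $\Prob[\gy(\bx)>\gamma\,|\,\by]<\alpha$ satisfies $\gamma_\alpha\le\gamma$.

\section{Bounding HPD regions by dilation}
\label{sec:main}

\subsection{Proposed proof}

The second assertion below is Theorem 3.1 of \cite{Pereyra}. The first is the stronger statement that the proof delivers.

\begin{theorem}\label{main}
Let $p(\bx|\by)$ be a log-concave posterior as in \eqref{posterior}, let $\alpha\in(0,1)$, and write $\ell=\log(1/\alpha)$. Then
\begin{equation}\label{threshold}
\gamma_\alpha\;\le\;\bar\gamma_\alpha:=\gy(\xmap)+n+\sqrt{2n\ell}+\ell .
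\end{equation}
In particular, if $\alpha\in(4e^{-n/3},1)$ and $\tau_\alpha=\sqrt{16\log(3/\alpha)/n}$, then
$$
C^*_\alpha\;\subseteq\;\tilde C_\alpha:=\{\bx:\gy(\bx)\le\gy(\xmap)+n(\tau_\alpha+1)\}.
$$
\end{theorem}

\begin{proof}
Translate $\bx$ and absorb a constant into $Z_{\by}$, so that $\xmap=\bzero$ and $\gy(\bzero)=0$. Put $s=\sqrt{2\ell/n}$ and $c=1+s+s^2/2$, so that $\bar\gamma_\alpha=nc$ and $1<c<e^s$. Dilating the posterior by the factor $c$ gives the probability density $q(\bx)=c^{-n}p(\bx/c\,|\,\by)$.

By convexity, $\gy(\bx/c)\le\gy(\bx)/c$. Hence, wherever $nc<\gy(\bx)<\infty$,
\begin{equation}\label{pointwise}
\frac{p(\bx|\by)}{q(\bx)}
=c^n e^{\gy(\bx/c)-\gy(\bx)}
\le c^n e^{-(1-1/c)\gy(\bx)}
\le c^n e^{-n(c-1)} .
\end{equation}
Since $q$ has total mass one, and the posterior vanishes where $\gy=\infty$,
\begin{equation}\label{tail}
\Prob[\gy(\bx)>nc\,|\,\by]\;\le\;c^n e^{-n(c-1)}\;<\;e^{ns}\,e^{-n(s+s^2/2)}\;=\;\alpha .
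\end{equation}
This proves \eqref{threshold}. Finally, if $\alpha>4e^{-n/3}$ then $\ell<n$, and so
$\sqrt{2n\ell}+\ell\le(\sqrt2+1)\sqrt{n\ell}\le n\tau_\alpha$.
\end{proof}

The proof also explains the leading term $n$ of the threshold. Dilation by $c=1+\varepsilon$ costs about $n\varepsilon$ in log-density, because the mass is spread over a larger volume. At the point $\bx$ it gains at least $\varepsilon\gy(\bx)/c$, by convexity. The gain exceeds the cost as soon as $\gy(\bx)$ is somewhat larger than $n$.

\subsection{Accuracy of the approximation}

This subsection is not needed for Theorem \ref{main}. We first recover the error bound of \cite{Pereyra}, and then check that the short proof has lost nothing in the coefficients of \eqref{threshold}. Let $\tilde\gamma_\alpha=\gy(\xmap)+n(\tau_\alpha+1)$ be the threshold of $\tilde C_\alpha$.

\begin{corollary}\label{error}
For every log-concave posterior and every $\alpha\in(4e^{-n/3},1)$,
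$$
0\le\bar\gamma_\alpha-\gamma_\alpha\le\tilde\gamma_\alpha-\gamma_\alpha\le n+\sqrt{16\,n\log(3/\alpha)} .
$$
\end{corollary}

\begin{proof}
We have just shown that $\gamma_\alpha\le\bar\gamma_\alpha\le\tilde\gamma_\alpha$. Also $\gamma_\alpha\ge\gy(\xmap)$, because $C^*_\alpha$ is not empty.
\end{proof}

This is the bound of \cite[Theorem 3.2]{Pereyra} without its additional term $\sqrt{n/\alpha}$.

\begin{proposition}\label{sharp}
Let $a_1,a_2,a_3$ be constants such that
$$
\gamma_\alpha\le\gy(\xmap)+a_1n+a_2\sqrt{n\ell}+a_3\ell
$$
for all $n$, all $\alpha\in(0,1)$ and all log-concave posteriors on $\mathbb{R}^n$. Then $a_1\ge1$ and $a_3\ge1$, and if $a_1=1$ then $a_2\ge\sqrt2$.
\end{proposition}

\begin{proof}
Take the Laplace model $\gy(\bx)=\sum_{i=1}^n|x_i|$, which is also a test case in \cite{Pereyra}. Here $\gy(\xmap)=0$, and $\gy(\bx)$ is a sum of $n$ independent standard exponential variables. For $n=1$ we have $\gamma_\alpha=\ell$, and letting $\alpha\to0$ gives $a_3\ge1$.

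For fixed $\alpha$ and $n\to\infty$, the central limit theorem gives $\gamma_\alpha=n+z_\alpha\sqrt n+o(\sqrt n)$, where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal distribution. Thus $a_1\ge1$, and if $a_1=1$ then $a_2\ge z_\alpha/\sqrt\ell$. This ratio tends to $\sqrt2$ as $\alpha\to0$.
\end{proof}

\subsection{Connections with earlier approaches}
\label{sec:connections}

Earlier arguments fall into two groups: those that pass through the mean of $\gy(\bx)$, and those that estimate the mass of a level set directly. To compare them we keep the normalisation $\xmap=\bzero$, $\gy(\bzero)=0$.

The proof in \cite{Pereyra} belongs to the first group. It combines the concentration of $\gy(\bx)$ about its mean, proved in \cite{BMconc} by the Lov\'asz--Simonovits localisation lemma, with the bound $\mathrm{E}\{\gy(\bx)\}\le n$ of \cite[Proposition I.2]{BMent}. Fradelizi, Madiman and Wang \cite{FMW} avoid localisation. They deduce a variance bound from Pr\'ekopa's theorem, apply it to all tempered versions of the density to control a moment generating function, and finish with the Cram\'er--Chernoff method and the bound on the mean. After a change of parameter, their Corollary 4.7 is the first inequality in \eqref{tail}, for every $c>1$. That inequality is therefore not new, and \eqref{threshold} can be deduced from it; here its entire derivation is replaced by \eqref{pointwise}. The expression $n+\sqrt{2n\ell}+\ell$ is likewise familiar from the chi-squared bound of Laurent and Massart \cite{LM}. The methods of \cite{BMconc,FMW} also give two-sided concentration about the mean, which our argument does not give and Theorem \ref{main} does not need.

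The second group comes from convex geometry. It includes estimates of Lov\'asz and Vempala \cite{LV}, Klartag and Milman \cite{KM}, and Klartag \cite[Section 5]{Klartag}, formulated for levels that are a sufficiently large multiple of $n$. The closest precedent for our proof is \cite[Remark 2.3]{GT}, which Giannopoulos and Tziotziou attribute to their referee. There, $\gy(\bx/2)\le\gy(\bx)/2$ is integrated to give $\mathrm{E}\{e^{\gy(\bx)/2}\}\le2^n$, and Markov's inequality yields
\begin{equation}\label{halving}
\Prob[\gy(\bx)>t\,|\,\by]\le2^ne^{-t/2}.
\end{equation}
This bound is vacuous for $t\le2n\log2\approx1.39\,n$, so for fixed $\alpha$ and large $n$ it says nothing about $\tilde C_\alpha$. Integrating the convexity inequality with a general ratio is also how Bobkov and Madiman bound entropies in \cite[Section IV]{BMent}.

The idea of dilating about the mode is thus due to these earlier works, and one could also reach \eqref{tail} by running the argument of \cite{GT} with a free ratio and then optimising it. Our proof is a pointwise form of that calculation, in which a single number $c$ serves as both the dilation factor and the level per dimension. This removes the exponential moment and the optimisation. Choosing $c$ to be a truncated exponential series also removes the need to invert a tail bound.

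\section{Numerical illustration}
\label{sec:numbers}

Table \ref{tab} evaluates the three thresholds discussed above at $\alpha=0.01$, for the image sizes of the tomography and deconvolution experiments in \cite{Pereyra}. The entries depend only on $n$ and $\alpha$, and involve no simulation. The margin in \eqref{threshold} is about a third of the original one. Since the two thresholds share the dominant term $n$, the relative change in the threshold itself is modest.

\begin{table}[htbp]
\centering
\begin{tabular}{llrr}
\hline
Threshold & Margin & $n=128^2$ & $n=256^2$\\
\hline
From \eqref{halving} & $(2\log2-1)n+2\ell$ & $6338$ & $25325$\\
$\tilde\gamma_\alpha$, from \cite{Pereyra} & $\sqrt{16\,n\log(3/\alpha)}$ & $1223$ & $2446$\\
$\bar\gamma_\alpha$, from \eqref{threshold} & $\sqrt{2n\ell}+\ell$ & $393$ & $782$\\
\hline
\end{tabular}
\caption{Margin by which each threshold exceeds $\gy(\xmap)+n$ at $\alpha=0.01$, rounded to the nearest integer.}
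\label{tab}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

This paper derived Pereyra's outer bound for HPD regions by comparing the posterior density with one dilated copy of itself. The comparison applies to every $n$ and every $\alpha\in(0,1)$, including non-smooth and constrained models. It does not use the minimality of $\xmap$, so any point where $\gy$ is finite, such as an iterate of an optimisation algorithm, can serve as the centre. It also uses convexity only along segments that start at the centre. A natural direction for further work is to identify non-convex imaging models with this weaker property, since the same credible regions are valid for them.

\end{document}
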